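# Tight Convergence Rates of Euler and Heun Samplers for Stochastic Interpolants between Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hu, Chen and Huang (2025) bounded the total variation error of the forward Euler method and Heun's method for stochastic interpolant ODEs by $O(hd^2)$ and $O(h^2d^3)$, where $h$ is the step size and $d$ the dimension. Their experiments on Gaussian mixtures showed linear growth in $d$ for both methods, and they left the optimal bounds open. We determine these bounds for Gaussian mixtures, up to logarithms, at their normalization of $O(\sqrt d)$ source–target distance. We construct a single mixture on which every schedule needs $\Omega(d/\varepsilon)$ Euler steps or $\Omega(d^{3/4}/\sqrt\varepsilon)$ Heun steps to reach error $\varepsilon$. We then prove matching upper bounds for mixtures with arbitrary covariances, with polylogarithmic dependence on the number of components. The worst-case errors are therefore $\tilde\Theta(hd)$ and $\tilde\Theta(h^2d^{3/2})$.

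## 1 Introduction

A stochastic interpolant (Albergo and Vanden-Eijnden, 2023; Albergo et al., 2023) joins two distributions on $\mathbb R^d$ by a random path. The mean velocity of this path defines an ODE that carries the first distribution to the second. Sampling amounts to solving the ODE numerically, and its cost is the number of steps.

Liu et al. (2025b) gave the first total variation (TV) guarantees for this procedure. They work at the scale of data with coordinates of order one, so that source and target points are $O(\sqrt d)$ apart. At this scale their discretization error is $O(hd^2)$ for forward Euler and $O(h^2d^3)$ for Heun's method. They also ran both methods between Gaussian mixtures with the exact velocity, and both errors appeared to grow only linearly in $d$. We take up the question raised by this discrepancy:

> **How large can the errors of the two methods be between Gaussian mixtures, and can a better schedule reduce them?**

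A large one-step error does not answer this question. Errors from different steps usually cancel, and a schedule that knows the data may be chosen to make them cancel. Our example prevents this through a resonance between two trains of Gaussian components that move through each other.

**Contributions.**

- **Lower bounds for every schedule (Theorem 1).** One mixture with identity covariances forces error $\Omega(\min\{1,d^{(p+1)/2}\sum_kh_k^{p+1}\})$ for all step sizes $h_k$, with $p=1$ for Euler and $p=2$ for Heun. It satisfies the assumptions of Liu et al. (2025b), so it limits any improvement of their two theorems. A variant has independent endpoints.
- **Matching upper bounds (Theorem 4).** The same expression bounds the error from above, up to logarithms, for every explicit Runge–Kutta method of order $p$. The theorem allows singular covariances and needs no separation, Lipschitz or step-size condition.

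| Method | Bound of Liu et al. | Their experiment | Worst case for mixtures | Steps for error $\varepsilon$ |
|---|---|---|---|---|
| Euler | $hd^2$ | $hd$ | $\tilde\Theta(hd)$ | $\tilde\Theta(d/\varepsilon)$ |
| Heun | $h^2d^3$ | $h^2d$ | $\tilde\Theta(h^2d^{3/2})$ | $\tilde\Theta(d^{3/4}/\sqrt\varepsilon)$ |

## 2 Related Works

### 2.1 Upper Bounds for Interpolants and Diffusion Models

The closest work is Liu et al. (2025b). Stochastic samplers for interpolants were analyzed by Liu et al. (2025a) and, with nearly linear dependence on $d$, by Guan et al. (2026).

For diffusion models, where the source is Gaussian, first-order ODE samplers have error $\tilde O(d/N)$ after $N$ steps (Li et al., 2024; Liang et al., 2025). The higher-order complexity bounds of Li et al. (2025b) and Wei and Huang (2026) remain at least linear in $d$.

Mixture targets are known to be easier for stochastic diffusion samplers. Li et al. (2025a) prove a dimension-free rate for DDPM on isotropic mixtures. Jiao and Li (2024) use the fact that scores of spherical mixtures are nearly Lipschitz with high probability. Lemma A.3 plays the role of that fact for arbitrary covariances.

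Our upper bound tracks a one-step density ratio, as in Li et al. (2024). High-order smoothness in time was exploited earlier by Gatmiry et al. (2026).

### 2.2 Lower Bounds

Xun and Price (2026) show that diffusion sampling from approximate scores needs $\tilde\Omega(\sqrt d)$ queries. Two later preprints (arXiv:2612.31494 and arXiv:2612.27482) raise this to nearly $d$. These oracle bounds do not give the joint dependence on $d$ and $\varepsilon$ of a solver run with the exact velocity.

Jiao et al. (2026) bound the convergence order of deterministic samplers using a single Gaussian target. Chen et al. (2026) use an oscillatory target, with wavelength tied to the step size, against Heun's method for Langevin dynamics. Our example is also oscillatory, but it is fixed before the schedule. Averaging local errors along periodic orbits is a classical technique (Hairer et al., 2006).

## 3 Background on Stochastic Interpolants

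Let $(x_0,x_1)\sim\nu$ and let $z\sim\mathcal N(0,I_d)$ be independent of them. We consider
$$x_t=I_t+\gamma(t)z,\qquad I_t=(1-t)x_0+tx_1 .$$
The density $\rho(t)$ of $x_t$ solves $\partial_t\rho+\nabla\cdot(\rho b)=0$, where $b(t,x)=\mathbb E[\dot x_t\mid x_t=x]$.

Suppose $\nu=\sum_{i=1}^Kw_i\nu_i$, where each $\nu_i$ is a possibly degenerate Gaussian on $\mathbb R^{2d}$. This includes the independent coupling of two Gaussian mixtures and every coupling of two finite data sets. With moments taken under $\nu_i$, put
$$m_i=\mathbb E I_t,\qquad C_i=\operatorname{Cov}(I_t)+\gamma^2I_d,\qquad G_i=\operatorname{Cov}(x_1-x_0,I_t)+\tfrac12(\gamma^2)'I_d .$$
Let $\rho_i$ be the density of $\mathcal N(m_i,C_i)$ and let $s_i=\nabla\log\rho_i$. Gaussian conditioning gives
$$b=\sum_i\pi_ib_i,\qquad \pi_i=\frac{w_i\rho_i}{\rho},\qquad b_i=\dot m_i+A_i(x-m_i),\qquad A_i=G_iC_i^{-1}.\tag{1}$$
This also defines $b$ at $t=0$ and $t=1$ when the $C_i$ are invertible there.

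A schedule is a sequence $t_0<\dots<t_N$ in $[0,1]$, with steps $h_k=t_{k+1}-t_k$. The two methods are
$$\text{Euler }(p=1):\quad x\mapsto x+h_kb(t_k,x),$$
$$\text{Heun }(p=2):\quad x\mapsto x+\tfrac{h_k}2\big[b(t_k,x)+b\big(t_{k+1},x+h_kb(t_k,x)\big)\big].$$
We start from $\rho(t_0)$, use the exact velocity, and write $\hat\rho(t_N)$ for the output law. All of the error is therefore discretization error.

## 4 Main Results: Lower Bounds

In this section $\gamma(t)=\sqrt{2t(1-t)}$, the main example of Liu et al. (2025b). Call $\nu$ a *unit mixture* if
$$x_0=\mu_0+g_0,\qquad x_1=\mu_1+g_1,$$
where $(\mu_0,\mu_1)$, $g_0$ and $g_1$ are independent, $g_0,g_1\sim\mathcal N(0,I_d)$, and $(\mu_0,\mu_1)$ takes $K$ values with $\|\mu_0\|,\|\mu_1\|\le\sqrt d$. For a unit mixture, $C_i=I_d$ and $G_i=0$ at all times. Hence $b(t,x)=\mathbb E[\mu_1-\mu_0\mid x_t=x]$.

**Theorem 1.**

(a) *There are absolute constants $c,C>0$ with the following property. For every $d\ge C$ there is a unit mixture with $\log K\le C\log^2d$ such that, for both methods and every schedule,*
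$$\mathrm{TV}(\rho(t_N),\hat\rho(t_N))\ \ge\ c\,\min\Big\{1,\ d^{(p+1)/2}\sum_{k=0}^{N-1}h_k^{p+1}\Big\}.\tag{2}$$

(b) *Fix $\delta\in(0,1/4]$. With $c,C$ depending on $\delta$, the same holds for a unit mixture with $x_0$ and $x_1$ independent, for every schedule in $[\delta,1-\delta]$ with $\max_kh_k\le c$.*

*If the mixture may depend on the schedule and the method, then $K\le C\sqrt d$ suffices in both parts, and in (b) the source needs only two components.*

For a unit mixture, $\nabla b$ and $\nabla^2b$ are conditional central moments, of orders two and three, of vectors of length $O(\sqrt d)$. So $\|\nabla b\|_F=O(d)$, while $\|\nabla^2b\|_F$ and $\|\nabla(\nabla\cdot b)\|$ are $O(d^{3/2})$. The assumptions of Liu et al. (2025b) therefore hold with zero estimation error and with their parameters $L,M=O(d)$.

Now take fine uniform schedules on $[1/4,3/4]$. In this regime, (2) shows that the coefficient $d^2$ in their Theorem 5 cannot be replaced by $o(d)$. It also shows that the coefficient $d^3$ in their Theorem 7 cannot be replaced by $o(d^{3/2})$. In particular, the linear growth they observed for Heun's method does not hold for all mixtures.

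### 4.1 Complexity Lower Bounds

Suppose $t_N-t_0\ge1/2$. By convexity, $\sum_kh_k^{p+1}\ge2^{-p-1}N^{-p}$. On the mixture in (a), error $\varepsilon<c$ therefore requires
$$N=\Omega(d/\varepsilon)\quad\text{for Euler},\qquad N=\Omega(d^{3/4}/\sqrt\varepsilon)\quad\text{for Heun}.$$
This holds even if the schedule is designed with full knowledge of the data.

The power of $d$ comes from the distance $\sqrt d$ between the means. The mechanism itself is one-dimensional. It therefore also limits how far the fourth and sixth moments used by Liu et al. (2025b) can be weakened.

**Corollary 2.** *Let $0<m<p+1$. For each method and each schedule with $t_N-t_0\ge1/2$, there is a Gaussian mixture $\nu$ with $d=1$ and $\mathbb E|x_1-x_0|^m\le C$ whose error is at least $cN^{-pm/(p+1)}$.*

So a moment bound can give Euler a uniform rate $N^{-1}$ only if its order is at least two. It can give Heun the rate $N^{-2}$ only if its order is at least three.

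### 4.2 Proof Sketch of Theorem 1

Take a long row of equally spaced Gaussian components on a line. Let one copy, of mass $1/3$, move with velocity proportional to $2r$. Let a second copy, of mass $2/3$, move with velocity proportional to $-r$. The mean velocity is zero, so each ODE trajectory oscillates in place, on the order of $r$ times.

The exact flow preserves the quantile of a particle. A numerical step changes it by order $(rh_k)^{p+1}$, in units of the mass of one component.

The first harmonic of the faster copy and the second harmonic of the slower copy have the same frequency in time. Their product contains a stationary third harmonic. The local errors therefore have a nonzero time average, which moves mass toward the same quantiles in every period. This produces TV error of order $\sum_k(rh_k)^{p+1}$, and $r$ can be as large as $c\sqrt d$.

To defeat all schedules at once, we place such blocks in $O(\log d)$ coordinates, with different speeds and phases. Appendix B gives the full proof.

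## 5 Main Results: Matching Upper Bounds

**Assumption 3.** The coupling $\nu$ is a mixture of $K$ Gaussians, each satisfying $\mathbb E_{\nu_i}\|x_1-x_0\|^2\le R^2$. The function $\gamma^2$ is a polynomial of degree at most two, positive on $(0,1)$, with $|(\gamma^2)'|\le2$ on $[0,1]$.

This covers $\gamma^2=2t(1-t)$. It also covers the variance-preserving diffusion, for which $x_0=0$ and $\gamma^2=1-t^2$.

**Theorem 4.** *Under Assumption 3, let $\sigma(t)\in(0,1]$ satisfy $C_i(t)\succeq\sigma(t)^2I_d$ for all $i$ and all $t\in[t_0,t_N]$. For every explicit Runge–Kutta method of order $p$ with nodes in $[0,1]$, and every schedule,*
$$\mathrm{TV}(\rho(t_N),\hat\rho(t_N))\ \lesssim\ \log^{p+1}(2K)\sum_{k=0}^{N-1}h_k^{p+1}\left(\frac R{\sigma(t_k)}+\frac{\sqrt d}{\sigma(t_k)^2}\right)^{p+1}.$$
*The implied constant depends only on the method.*

Inside $(0,1)$ one may always take $\sigma=\min\{\gamma,1\}$. For a unit mixture one may take $\sigma=1$ and $R^2=6d$. So on the mixture of Theorem 1(a), the bound (2) is the true error of every schedule, up to a factor $O(\log^{2p+2}d)$.

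### 5.1 Complexity Upper Bounds

Let $\gamma^2=2t(1-t)$ and $R=O(\sqrt d)$. The geometric schedule of Liu et al. (2025a,b) on $[\delta,1-\delta]$ has $h_k\lesssim\gamma(t_k)^2\log(1/\delta)/N$. By Theorem 4, error $\varepsilon$ is reached with
$$N=O\Big(\big[\sqrt d\,\log(2K)\log(1/\delta)\big]^{1+1/p}\,\varepsilon^{-1/p}\Big).$$
This is $\tilde O(d/\varepsilon)$ for Euler and $\tilde O(d^{3/4}/\sqrt\varepsilon)$ for Heun. Both powers of $d$ are half of those in Liu et al. (2025b). By Section 4.1, their schedule is worst-case optimal for both methods on this class, up to logarithms.

### 5.2 Proof Sketch of Theorem 4

Each component score has length of order $\sqrt d$. However, two Gaussians have nearly equal scores wherever they overlap (Lemma A.3). At unit noise level, the weights $\pi_i$ therefore change at rate $\tilde O(\sqrt d)$ along a trajectory, although the product of velocity and score can have size $d$.

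We show that the log-density error of one step is a bounded holomorphic function of the step size, on a disc of radius $\tilde\Omega(1/\sqrt d)$. It vanishes to order $p+1$ at zero, so the Schwarz lemma gives the rate. Appendix C gives the full proof.

## 6 Conclusions

Between Gaussian mixtures, the worst-case error grows like $d$ for Euler and like $d^{3/2}$ for Heun, up to logarithms, and no schedule changes these exponents. The lower bounds also apply to any theorem for general data.

We have not determined the worst case over all distributions, or over mixtures with a bounded number of components. The upper bound assumes the exact velocity, and the constants for independent endpoints depend on the cutoff $\delta$.

## References

- Albergo, M. S., Boffi, N. M., and Vanden-Eijnden, E. (2023). Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797.
- Albergo, M. S. and Vanden-Eijnden, E. (2023). Building normalizing flows with stochastic interpolants. ICLR.
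- Chen, F., Chewi, S., Lu, J., and Zhang, M. S. (2026). Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
- Gatmiry, K., Chen, S., and Salim, A. (2026). High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
- Guan, Y., Balasubramanian, K., and Kasiviswanathan, S. P. (2026). Counterfactual generation via flow matching: Coupling-sensitive end-to-end rates. arXiv:2610.01193.
- Hairer, E., Lubich, C., and Wanner, G. (2006). *Geometric Numerical Integration*. Springer.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Jiao, Y. and Li, G. (2024). Instance-dependent convergence theory for diffusion models. arXiv:2410.13738.
- Jiao, Y., Li, N., Cai, C., and Li, G. (2026). Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927.
- Li, G., Cai, C., and Wei, Y. (2025a). Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300.
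- Li, G., Wei, Y., Chi, Y., and Chen, Y. (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
- Li, G., Zhou, Y., Wei, Y., and Chen, Y. (2025b). Faster diffusion models via higher-order approximation. arXiv:2506.24042.
- Liang, J., Huang, Z., and Chen, Y. (2025). Low-dimensional adaptation of diffusion models: Convergence in total variation. arXiv:2501.12982.
- Liu, Y., Chen, Y., Hu, R., and Huang, L. (2025a). Finite-time analysis of discrete-time stochastic interpolants. ICML.
- Liu, Y., Hu, R., Chen, Y., and Huang, L. (2025b). Finite-time convergence analysis of ODE-based generative models for stochastic interpolants. arXiv:2508.07333.
- Wei, B. and Huang, M. (2026). Higher-order diffusion sampling via Chebyshev interpolation and Gauss–Seidel iterations. arXiv:2606.10353.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
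- *Score accuracy and the query complexity of diffusion sampling* (2026). arXiv:2612.27482.
- *Settling the query complexity of diffusion model sampling* (2026). arXiv:2612.31494.

# Appendices

## A Technical Lemmas

### A.1 Local Errors in One Dimension

Let $X(u,q)$ be a family of solutions of a scalar ODE $X_u=v(u,X)$, indexed by a label $q$. Subscripts denote partial derivatives. Define
$$e_1[X]=-\frac{X_{uu}}{2X_q},\qquad e_2[X]=\frac{X_{uuu}}{12X_q}-\frac{X_{uq}X_{uu}}{4X_q^2}.$$

**Lemma A.1.** *Suppose that, for labels within distance $1$ of $q$, the derivatives of $X$ of orders $1$ to $5$ are bounded and $X_q$ is bounded below by a positive constant. A sufficiently small step of size $\eta$ from $X(u,q)$ ends at $X(u+\eta,q')$, where*
$$q'=q+\eta^{p+1}e_p[X](u,q)+O(\eta^{p+2}).$$

*Proof.* The Euler step differs from $X(u+\eta,q)$ by $-\frac12\eta^2X_{uu}+O(\eta^3)$.

For Heun's method, the trapezoidal rule applied to $X_u$ has error $\frac1{12}\eta^3X_{uuu}+O(\eta^4)$. Evaluating the second velocity at the Euler predictor adds $-\frac14\eta^3v_xX_{uu}+O(\eta^4)$. Here $v_x=X_{uq}/X_q$, which is bounded and Lipschitz.

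Dividing by $X_q$ converts these position errors into label errors. ∎

For $a,\zeta\in(0,1)$, let $a_j=a$ for odd $j$ and $a_j=1$ for even $j$. Put
$$\Theta(y)=2\sum_{j\ge1}a_j\zeta^{j^2}\frac{\sin jy}{j},\qquad P(\tau,y)=\tfrac13\Theta(y-2\tau)+\tfrac23\Theta(y+\tau).$$
For small $\zeta$ we have $|P|,|P_y|\le1/4$, so the equation $Y+P(\tau,Y)=q$ defines $Y(\tau,q)$. The function $Y-q$ is smooth and $2\pi$-periodic in both variables. Each of its derivatives is bounded uniformly in $a$ and small $\zeta$. With $\tau$ as the time variable, set
$$\psi_1(q)=\frac{1+\cos3q}3,\qquad\psi_2(q)=\frac{1+\sin3q}3,\qquad \Gamma_p(\tau;\zeta)=\frac1{2\pi}\int_0^{2\pi}\psi_p'(q)\,e_p[Y](\tau,q)\,dq .$$
A bar denotes the average over one period in $\tau$.

**Lemma A.2 (resonance).** *There is an absolute $\zeta_0>0$ such that $\overline{\Gamma_p}\ge a\zeta^5/10$ for $p=1,2$, whenever $0<\zeta\le\zeta_0$ and $0<a\le\zeta^2$.*

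*Proof.* The function $\partial_\tau(Y_{\tau\tau}/Y_q)$ has mean zero. Hence $Y_{\tau\tau\tau}/Y_q$ and $Y_{\tau q}Y_{\tau\tau}/Y_q^2$ have equal means. Since $\partial_\tau^{p+1}Y$ also has mean zero, for both values of $p$,
$$\overline{e_p[Y]}=-\frac1{(p+1)!}\,\overline{(1/Y_q-1)\,\partial_\tau^{p+1}Y}.$$

Separate odd and even $j$ to write $P=\alpha P^o+\beta P^e$, with $\alpha=a\zeta$ and $\beta=\zeta^4$. The functions $P^o,P^e$ do not depend on $a$ and are smooth in $\zeta$. At $\zeta=0$ they are
$$P^o=\tfrac23\sin(y-2\tau)+\tfrac43\sin(y+\tau),\qquad P^e=\tfrac13\sin(2y-4\tau)+\tfrac23\sin(2y+2\tau).$$
Treat $\alpha,\beta,\zeta$ as independent small parameters. Then $\overline{\Gamma_p}$ is smooth in them. Up to terms of second order in $(\alpha,\beta)$, we have $Y=q-P(\tau,q)$ and $1/Y_q-1=P_y(\tau,q)$. Therefore
$$\overline{e_p[Y]}=\frac1{(p+1)!}\,\overline{P_y\,\partial_\tau^{p+1}P}+O\big((|\alpha|+|\beta|)^3\big).$$

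The $\alpha^2$ and $\beta^2$ terms are $\pi$-periodic in $q$, so they are orthogonal to $\psi_p'$. In the $\alpha\beta$ term at $\zeta=0$, only the two waves of time frequency $2$ survive averaging. Their phases are $\theta_1=q-2\tau$ and $\theta_2=2q+2\tau$, and $\theta_1+\theta_2=3q$. The coefficient of $\alpha\beta$ is thus
$$p=1:\quad \tfrac12\cdot\tfrac49\,\overline{(-4\cos\theta_1\sin\theta_2-8\cos\theta_2\sin\theta_1)}=-\tfrac43\sin3q,$$
$$p=2:\quad \tfrac16\cdot\tfrac49\,\overline{(-8+16)\cos\theta_1\cos\theta_2}=\tfrac8{27}\cos3q .$$
Pairing with $\psi_p'$ gives $\bar c_1=2/3$ and $\bar c_2=4/27$.

When $\alpha=0$, the whole function $e_p[Y]$ is $\pi$-periodic in $q$, so $\overline{\Gamma_p}=0$. We may therefore factor out $\alpha$:
$$\overline{\Gamma_p}=\alpha\big[(\bar c_p+O(\zeta))\beta+O(\alpha^2+\beta^2)\big].$$
For our parameter values, $\alpha^2+\beta^2\le2\zeta^2\beta$. Hence $\overline{\Gamma_p}=a\zeta^5(\bar c_p+O(\zeta))$. ∎

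### A.2 Dimension-Free Gaussian Estimates

**Lemma A.3 (overlap).** *Let $\rho_1,\rho_2$ be Gaussian densities with covariances $C_1,C_2\succeq I_d$ and scores $s_1,s_2$. Then*
$$\int\sqrt{\rho_1\rho_2}\;e^{\|s_1-s_2\|^2/16}\,dx\le1 .$$

*Proof.* Let $Q=(C_1^{-1}+C_2^{-1})/2\preceq I_d$. Replacing $\|s_1-s_2\|^2$ by $(s_1-s_2)^\top Q^{-1}(s_1-s_2)$ can only increase the integral. The new integral is invariant under affine changes of variable.

We may therefore assume that $C_{1,2}^{-1}=I_d\pm\operatorname{diag}(\theta_j)$ with $|\theta_j|<1$, and that $s_1(0)=-s_2(0)=(g_j)_j$. The integral then factors over coordinates. With $y\sim\mathcal N(0,1)$, each factor has the form
$$(1-\theta^2)^{1/4}e^{-\frac{g^2}{2-2\theta^2}}\,\mathbb E e^{(g-\theta y)^2/4}=\frac{(1-\theta^2)^{1/4}}{(1-\theta^2/2)^{1/2}}\exp\Big(\frac{g^2}{4-2\theta^2}-\frac{g^2}{2-2\theta^2}\Big)\le1 .\qquad∎$$

From now on, dot products of complex vectors are bilinear and norms are Hermitian.

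**Lemma A.4.** *Consider one component of (1), with its index omitted, as a function of complex time $\omega$:*
$$m(\omega)=m+\omega\dot m,\qquad G(\omega)=G+\omega\dot G,\qquad C(\omega)=C+\omega(G+G^\top)+\omega^2\dot G .$$
*Suppose that $C\succeq I_d$, $\|\dot m\|\le1$, $\|GC^{-1/2}\|_F\le1$ and $\|\dot G\|_F\le2$. Then $\|C(\omega)^{-1}\|\le2$ and $\|A(\omega)\|_F\le3$ for $|\omega|\le1/5$.*

*Moreover, let $Z(x)$ be the supremum over $|\omega|\le1/10$ of*
$$\begin{aligned}&\Big|\log\frac{\rho(\omega,x)}{\rho(0,x)}\Big|+\|s(\omega,x)-s(0,x)\|^2+\|b(\omega,x)\|^2\\&\qquad+\|A(\omega)^\top s(0,x)\|^2+|\operatorname{tr}A(\omega)+b(\omega,x)\cdot s(0,x)|.\end{aligned}$$
*Then $\mathbb E_{\rho(0)}e^{cZ}\le2$ for an absolute constant $c>0$.*

*Proof.* Let $\Delta=C^{-1/2}C(\omega)C^{-1/2}-I_d$ and $T=(I_d+\Delta)^{-1}$. For $|\omega|\le1/5$ we have $\|\Delta\|_F\le2|\omega|+2|\omega|^2\le1/2$. So $\|T\|\le2$ and $\|T-I_d\|_F\le1$. The matrix
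$$B=A(\omega)C^{1/2}=G(\omega)C^{-1/2}T$$
has $\|B\|_F\le3$. This gives the first claim.

Write $x=m+C^{1/2}y$ with $y$ standard Gaussian. Let $v=\omega C^{-1/2}\dot m$, so that $\|v\|\le1$. Then
$$\log\frac{\rho(\omega,x)}{\rho(0,x)}=-\tfrac12\log\det(I_d+\Delta)-\tfrac12(y-v)^\top T(y-v)+\tfrac12\|y\|^2,$$
$$s(\omega,x)=-C^{-1/2}T(y-v),\qquad b(\omega,x)=\dot m+B(y-v).$$
We check the five terms in the definition of $Z$.

- The log-ratio has variance $O(1)$. Its mean is $O(1)$ because $\log\det(I_d+\Delta)+\operatorname{tr}(T-I_d)=O(\|\Delta\|_F^2)$.
- The three vectors are affine in $y$ and have second moments $O(1)$.
- The last expression equals $\operatorname{tr}(C^{-1/2}B)-y^\top C^{-1/2}By-(\dot m-Bv)\cdot C^{-1/2}y$. It has mean zero and variance $O(1)$.

So each term is the modulus of a polynomial of degree at most two in $y$, with $L^2$ norm $O(1)$. Such polynomials satisfy $\|F\|_{L^q}\le(q-1)\|F\|_{L^2}$ for $q\ge2$ (Janson, 1997, Theorem 5.10).

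The sum of the five terms is subharmonic in $\omega$. By the Poisson formula, $Z$ is at most three times its average over $|\omega|=1/5$. Hence $\|Z\|_{L^q}=O(q)$, which gives the exponential moment. ∎

## B Proof of Theorem 1

We prove (a) and (b) together. In case (a), $t$ ranges over $[0,1]$ and we read $\delta=1$ in all formulas. Write $H=\sum_kh_k^{p+1}\le1$.

### B.1 A One-Dimensional Block

Define $\kappa$ by $e^{-1/(2\kappa^2)}=\zeta_0$. Put $\zeta_1=\zeta_0^{1/\delta^2}$ and $a=\zeta_1^2$. By Lemma A.2,
$$\overline{\Gamma_p}\ge2c_*:=a\zeta_1^5/10\qquad\text{for all }\zeta\in[\zeta_1,\zeta_0].$$

Let $\Phi=\{j/\sqrt J:1\le j\le J\}$. Choose the integer $J$ so large that
$$\frac1J\sum_{\phi\in\Phi}\Gamma_p(\tau+\theta\phi;\zeta)\ge c_*\qquad\text{for all }\tau\in\mathbb R,\ \ \delta\le|\theta|\le1/\delta,\ \ \zeta\in[\zeta_1,\zeta_0].\tag{3}$$
This is possible because $\Gamma_p$ is periodic and uniformly Lipschitz in $\tau$. The left side is a Riemann average with mesh at most $1/(\delta\sqrt J)$, over an interval of length at least $\delta\sqrt J$.

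Let $n_0\ge2\sqrt J/\delta$ be a large integer, to be fixed in B.3. Until then, implied constants depend only on $\delta$. In particular they do not depend on $n_0$, on the block, or on the schedule.

A block has a speed $r>0$ and a phase $\phi\in\Phi$. In case (b) we require $r\ge n_0$. Put $n=\lceil2r/\delta\rceil+n_0$. Take independent $U$ and $W$ with
$$\Pr(U=\pi i)=\frac{1+(-1)^ia}{4n}\quad(-2n\le i<2n),\qquad\Pr(W=2)=\tfrac13,\quad\Pr(W=-1)=\tfrac23 .$$
Define the means and three auxiliary functions as follows.

| Case | $\mu_0$ | $\mu_1$ | $\lambda(t)$ | $\tau(t)$ | $\chi(t)$ |
|---|---|---|---|---|---|
| (a) | $\kappa(U+\phi W)$ | $\kappa(U+(\phi+r)W)$ | $\kappa$ | $rt+\phi$ | $1$ |
| (b) | $-\kappa(r+\phi)W$ | $\kappa U$ | $\kappa t$ | $(r+\phi)(1-1/t)$ | $t^{-2}$ |

The endpoints $x_0,x_1$ are these means plus independent standard Gaussians. In case (b) they are independent. In both cases,
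$$x_t\overset{\text{law}}=\lambda(t)\big(U+\tau(t)W\big)+\mathcal N(0,1).$$
Moreover, $|\tau(t)|\le n/2$, the velocity satisfies $|b|=O(r)$ everywhere, and $\zeta(t):=e^{-1/(2\lambda(t)^2)}$ lies in $[\zeta_1,\zeta_0]$.

### B.2 The Exact Trajectories

On $[-2\pi n,2\pi n)$, the function $4\pi n\Pr(U\le y)-y$ agrees with a $2\pi$-periodic function. Let $c_n=2\pi n+O(1)$ be the mean of that periodic function. Define the *label* of $x$ at time $t$ by
$$q(t,x)=4\pi n\Pr(x_t\le x)-c_n .$$
By the transport equation, the label is constant along exact trajectories. Under $\rho(t)$ it is uniform on a fixed interval of length $4\pi n$ that contains $[-n,n]$.

The measure $\pi\sum_{i\in\mathbb Z}(1+(-1)^ia)\delta_{\pi i}$ has Fourier series $1+2\sum_{j\ge1}a_j\cos jy$. Convolution with $\mathcal N(0,\lambda^{-2})$ multiplies the $j$-th coefficient by $\zeta^{j^2}$. Since $\mathbb EW=0$, it follows that for $|y|\le2n$,
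$$q(t,\lambda y)=y+P(\tau,y)+O(e^{-cn^2}).\tag{4}$$
The remainder comes from truncating the row of atoms. It is the integral of a function of linear growth, vanishing on $[-2\pi n,2\pi n)$, against Gaussians of bounded variance centered in $[-3n,3n]$. Its derivatives of any fixed order in $(y,\tau,\lambda)$ therefore obey the same bound.

Change time to $u=rt$. The steps become $\eta_k=rh_k$, and the velocity becomes $O(1)$ everywhere. Inverting (4), the trajectory with label $|q|\le n$ is
$$X(u,q)=\lambda q+\lambda\,\big(Y(\tau,q)-q\big)+O(e^{-cn^2}),$$
again with derivatives. Here $Y$ has parameter $\zeta(t)$.

In case (a), $\lambda$ and $\zeta$ are constant and $d\tau/du=1$. In case (b), $d\tau/du=\chi+O(1/r)$. The higher $u$-derivatives of $\tau$ and all $u$-derivatives of $\lambda$ and $\zeta$ are $O(1/r)$, and $1/r\le1/n_0$. The term $\lambda q$ is affine in $u$, with slope $O(n/r)=O(1)$.

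So in both cases, for large $n_0$, Lemma A.1 applies uniformly for $|q|\le n-1$, and
$$e_p[X](u,q)=\chi(t)^{p+1}e_p[Y](\tau(t),q)+O(1/n_0).\tag{5}$$

### B.3 Accumulation of the Error

Put $\eta=rH^{1/(p+1)}$ and $E=\eta^{p+1}=\sum_k\eta_k^{p+1}$. Then $\eta_k\le\eta$ for all $k$. Assume $\eta\le\eta_0$, where $\eta_0$ is a small constant. Let $q_k$ be the label of the $k$-th numerical iterate.

**Confinement.** If $q_0$ or $q_N$ lies in $[-n/2,n/2]$, then all $q_k$ are within $O(E)$ of each other. For $q_0$, this follows from Lemma A.1 by induction. For $q_N$, use backward induction. A step moves a point by $O(\eta_k)$, so $|q_{k+1}|\le n-2$ implies $|q_k|\le n-1$, and Lemma A.1 then applies to that step.

For such trajectories, sum Lemma A.1 over $k$, use (5), and replace $q_k$ by $q_0$ inside $e_p[Y]$. This gives
$$q_N-q_0=\sum_k\big(\chi(t_k)\eta_k\big)^{p+1}e_p[Y](\tau(t_k),q_0)+O\big(E(\eta+1/n_0)\big).\tag{6}$$

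**A test function.** Choose an interval $\mathcal I\subset[-n/2,n/2]$ whose endpoints are zeros of $\psi_p$ and whose length is a multiple of $2\pi$ and at least $n/2$. Let $f=\psi_p\mathbf 1_{\mathcal I}$. Then $0\le f\le1$, and $f'$ is Lipschitz because the zeros of $\psi_p$ are double.

By confinement, every trajectory satisfies
$$f(q_N)-f(q_0)=f'(q_0)(q_N-q_0)+O(E^2).$$
The label under $\rho(t_N)$ has the same uniform law as $q_0$. So (6) gives
$$\mathrm{TV}\ \ge\ \mathbb Ef(q_N)-\mathbb Ef(q_0)\ \ge\ \frac{|\mathcal I|}{4\pi n}\sum_k\big(\chi(t_k)\eta_k\big)^{p+1}\Gamma_p\big(\tau(t_k);\zeta(t_k)\big)-O\big(E(\eta+1/n_0)\big).$$

**Averaging over phases.** In the main term, only $\tau(t_k)$ depends on $\phi$. It is affine in $\phi$, with slope of modulus in $[\delta,1/\delta]$. By (3) and $\chi\ge1$, the average of the main term over $\phi\in\Phi$ is at least $c_*E/(8\pi)$.

Now fix $\eta_0$ small and $n_0$ large enough that the remainder is at most half of this. We conclude that
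$$\text{if } rH^{1/(p+1)}\le\eta_0,\quad\text{then some }\phi\in\Phi\text{ gives}\quad\mathrm{TV}\ge\frac{c_*}{16\pi}\,r^{p+1}H.\tag{7}$$

### B.4 One Mixture for All Schedules

Let $r_{\min}=\eta_0/2$ in case (a) and $r_{\min}=n_0$ in case (b). Consider the speeds $r=2^{-i}c_1\sqrt d$, $i\ge0$, that are at least $r_{\min}$. Assign one coordinate to each pair $(r,\phi)$ and place an independent block in it. Set $\mu_0=\mu_1=0$ in the remaining coordinates.

There are $O(\log d)$ blocks. Each has at most $8n=O(\sqrt d)$ components, so $\log K=O(\log^2d)$. The means of a block are $O(r+n_0)$. Hence
$$\|\mu_0\|^2,\ \|\mu_1\|^2=O(c_1^2d+n_0^2\log d),$$
which is at most $d$ for small $c_1$ and large $d$. The result is a unit mixture, and in case (b) its endpoints are independent.

Both methods act coordinatewise on this product. The total error is therefore at least the error of any one block.

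Given a schedule, choose the largest available $r$ with $rH^{1/(p+1)}\le\eta_0$. The smallest available speed is below $2r_{\min}$. So such an $r$ exists in case (a) because $H\le1$, and in case (b) because $H\le(\max_kh_k)^p$ is small. Either $r=c_1\sqrt d$ or $rH^{1/(p+1)}>\eta_0/2$. In both situations, (7) gives (2).

Keeping only the selected block proves the last sentence of the theorem. ∎

### B.5 Proof of Corollary 2

Take the block of case (a) with $r=\eta_0H^{-1/(p+1)}$ and the phase given by (7). Give it weight $w=\frac12H^{m/(p+1)}$, and put the remaining weight on $\mu_0=\mu_1=B$. Then $\mathbb E|x_1-x_0|^m\lesssim1+wr^m\lesssim1$.

As $B\to\infty$, the velocity stays uniformly bounded and converges locally uniformly to that of the block. The test function $f(q(t_N,\cdot))$ of the block is continuous and compactly supported. Its discrepancy therefore converges to $w$ times its discrepancy for the block, which is at least a positive constant. For large $B$, the error is $\gtrsim w\gtrsim N^{-pm/(p+1)}$. ∎

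## C Proof of Theorem 4

### C.1 Reduction to One Normalized Step

Applying a map does not increase TV distance. The final error is therefore at most the sum of the one-step errors, each started from the exact law.

Fix $k$, and put $\sigma=\sigma(t_k)$ and $\Lambda=R/\sigma+\sqrt d/\sigma^2$. Under $\nu_i$, at time $t_k$,
$$\|\operatorname{Cov}(x_1-x_0,I_t)C_i^{-1/2}\|_F^2=\operatorname{tr}\operatorname{Cov}\big(\mathbb E[x_1-x_0\mid x_t]\big)\le R^2 .$$
Hence $\|G_iC_i^{-1/2}\|_F\le R+\sqrt d/\sigma=\sigma\Lambda$. Also $\|\dot m_i\|\le R$. Since $|(\gamma^2)''|\le4$, the matrix $\dot G_i=\operatorname{Cov}(x_1-x_0)+\frac12(\gamma^2)''I_d$ satisfies
$$\|\dot G_i\|_F\le R^2+2\sqrt d\le2(\sigma\Lambda)^2 .$$

Replace $x$ by $x/\sigma$ and $t$ by $\omega=\Lambda(t-t_k)$. Every component now satisfies the hypotheses of Lemma A.4, and the step size is $h=\Lambda h_k$. Let $\Psi_h$ be the numerical map. It suffices to prove
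$$\mathrm{TV}\big((\Psi_h)_\#\rho(0),\rho(h)\big)\lesssim(h\log2K)^{p+1}.\tag{8}$$

### C.2 Bounds on a Complex Neighborhood

In this subsection, $\pi_i$ and $s_i$ without arguments are evaluated at $(0,x)$. Let $s_*$ be the score of the first component that maximizes $\pi_i$. With $Z_i$ from Lemma A.4 and a small absolute constant $c_0\le1/32$, define
$$\ell_i=1+Z_i(x)+\|s_i-s_*\|^2,\qquad S(x)=\sum_i\pi_ie^{c_0\ell_i},\qquad\ell(x)=\frac{\max\{1,\log S(x)\}}{c_0}.$$
Jensen's inequality gives $\sum_i\pi_ie^{\ell_i/\ell}\le e$.

Where $j$ is the maximizing index, $\rho\pi_i\le\sqrt{w_iw_j\rho_i\rho_j}$. So Lemmas A.3 and A.4 give
$$\mathbb E_{\rho(0)}S\lesssim\sum_iw_i\mathbb E_{\rho_i}e^{2c_0Z_i}+\sum_{i,j}\sqrt{w_iw_j}\int\sqrt{\rho_i\rho_j}\,e^{2c_0\|s_i-s_j\|^2}\le2+K.$$
By Markov's inequality, $\log S-\log(2K)$ has an exponential upper tail. Therefore
$$\mathbb E_{\rho(0)}\ell^{p+1}\lesssim\log^{p+1}(2K).\tag{9}$$

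Fix $x$. For a small absolute constant $c$, let $\Omega$ be the set of complex points $(\omega,x+\xi)$ with $|\omega|\le c/\ell$ and $\|\xi\|\le c/\sqrt\ell$. We claim that $\log\rho$ and $b$ are holomorphic on $\Omega$ and satisfy
$$\Big|\log\frac{\rho(\omega,x+\xi)}{\rho(0,x)}-\xi\cdot s_*\Big|\le1,\quad\|b\|\lesssim\sqrt\ell,\quad\|\nabla b\|_F\lesssim\ell,\quad|\nabla\cdot b+b\cdot s_*|\lesssim\ell .\tag{10}$$

Use a tilde for values at $(\omega,x+\xi)$. Both $s_i$ and $b_i$ are affine in space, so Lemma A.4 gives
$$\|\tilde s_i-s_*\|\lesssim\sqrt{\ell_i},\qquad\|\tilde b_i\|\lesssim\sqrt{\ell_i}.$$
The Schwarz lemma gives $|\log(\rho_i(\omega,x)/\rho_i(0,x))|\le10|\omega|Z_i$. Therefore $\theta_i:=\log(\tilde\rho_i/\rho_i(0,x))-\xi\cdot s_*$ satisfies
$$|\theta_i|\lesssim|\omega|\ell_i+\|\xi\|\sqrt{\ell_i}\lesssim c\,(1+\ell_i/\ell).$$
For small $c$, the bound $\sum_i\pi_ie^{\ell_i/\ell}\le e$ now yields $|\sum_i\pi_ie^{\theta_i}-1|\le1/2$. This sum equals $e^{-\xi\cdot s_*}\tilde\rho/\rho(0,x)$, which proves holomorphy and the first bound in (10).

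It also gives $|\tilde\pi_i|\le2\pi_ie^{|\theta_i|}$. Hence $\sum_i|\tilde\pi_i|\lesssim1$ and $\sum_i|\tilde\pi_i|\ell_i\lesssim\ell$. The second and third bounds in (10) follow from
$$\tilde b=\sum_i\tilde\pi_i\tilde b_i,\qquad\nabla\tilde b=\sum_i\tilde\pi_i\big[A_i(\omega)+(\tilde b_i-\tilde b)(\tilde s_i-s_*)^\top\big].$$
For the fourth bound, take the trace of the last identity. The rank-one terms contribute $O(\ell)$. The other terms are controlled by
$$\operatorname{tr}A_i(\omega)+\tilde b_i\cdot s_*=\big[\operatorname{tr}A_i(\omega)+b_i(\omega,x)\cdot s_i\big]+\xi\cdot A_i(\omega)^\top s_i+\tilde b_i\cdot(s_*-s_i)=O(\ell_i).$$
This proves (10).

### C.3 Controlling the Density Error

Let $c'>0$ be small, depending only on the method. Take a complex step $|h|\le c'/\ell(x)$, started at any point within $c/(2\sqrt{\ell(x)})$ of $x$.

By (10) and induction over the stages, every stage point and the output lie within $O(|h|\sqrt\ell)$ of the starting point, and hence in $\Omega$. By the same induction, their Jacobians with respect to the starting point differ from $I_d$ by $O(|h|\ell)\le1/2$ in Frobenius norm.

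Let $\beta_j$ be the weights of the method, and let $b^{(j)}$ and $\nabla b^{(j)}$ denote values at stage $j$. We use $|\operatorname{tr}(BB')|\le\|B\|_F\|B'\|_F$, and $\log\det(I_d+B)=\operatorname{tr}B+O(\|B\|_F^2)$ for $\|B\|_F\le1/2$. These give
$$\Psi_h(x)-x=h\sum_j\beta_jb^{(j)},\qquad\log\det\nabla\Psi_h(x)=h\sum_j\beta_j\operatorname{tr}\nabla b^{(j)}+O(|h|^2\ell^2).$$
Define the log-density error
$$D(h,x)=\log\rho(h,\Psi_h(x))+\log\det\nabla\Psi_h(x)-\log\rho(0,x).$$
It is holomorphic for $|h|\le c'/\ell$. By (10),
$$D(h,x)=h\sum_j\beta_j\big[b^{(j)}\cdot s_*+\operatorname{tr}\nabla b^{(j)}\big]+O(1)=O(1).$$

For the exact flow, the same expression is identically zero by the transport equation. The Taylor coefficients in $h$ of $\Psi_h$ and of the exact flow agree through order $p$, as functions of $x$. So do those of their Jacobians. Thus $D(\cdot,x)$ has a zero of order at least $p+1$ at $h=0$, and the Schwarz lemma gives
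$$|D(h,x)|\lesssim(|h|\ell(x))^{p+1}\qquad\text{whenever }|h|\ell(x)\le c'.\tag{11}$$

### C.4 From Densities to Total Variation

Return to real $h>0$, and let $\mathcal G=\{x:h\ell(x)\le c'\}$.

The map $\Psi_h$ is injective on $\mathcal G$. To see this, suppose that $x,x'\in\mathcal G$ have the same image, with $\ell(x')\le\ell(x)$. Then $\|x-x'\|=O(h\sqrt{\ell(x)})\le c/(2\sqrt{\ell(x)})$. By C.3, $\|\nabla\Psi_h-I_d\|\le1/2$ on the segment joining them. This forces $x=x'$.

For any Borel set $F$, a change of variables on $\mathcal G\cap\Psi_h^{-1}(F)$ now gives, with $x\sim\rho(0)$,
$$\int_F\rho(h)\ \ge\ \mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\{\Psi_h(x)\in F\}}e^{D}\big]\ \ge\ \Pr(\Psi_h(x)\in F)-\Pr(\mathcal G^c)-\mathbb E\big[\mathbf 1_{\mathcal G}|D|\big].$$
By Markov's inequality and (11), each of the last two terms is $O(h^{p+1}\mathbb E\ell^{p+1})$. Together with (9), this proves (8). Summing over $k$ proves the theorem. ∎
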